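# ONE SAMPLE PER COVARIANCE IDENTIFIES FULL-RANK PERSISTENT OR REVERSIBLE COVARIANCE DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prior on $d\times d$ covariances is identifiable from independent units only if each unit supplies $N\ge d$ Gaussian samples. In a time series the covariance may change after every sample. Can its memory replace the missing replicates? We answer this for stationary Markov chains of covariances whose transition operator has full rank, meaning that it is injective. One sample per step identifies the whole chain, in every dimension, within two classes: the reversible chains, and the persistent chains, in which no function of the state has negative lag-one autocorrelation. Every closed convex constraint on autocorrelations that does not imply one of these two properties leaves the threshold at $N=d$. The counterexamples have smooth positive transition densities, and they show that a known identification theorem for finite hidden Markov models fails on continuous state spaces. Within either class, identification also holds when the noise law is unknown. With known eigenvalue bounds and a spectral gap, a single trajectory yields consistent estimates of the prior and of the posterior on any fixed window. Under uniform persistence the Wasserstein error of the prior is $O(1/\log T)$ for a trajectory of length $T$, and no fixed $N$ improves this order.

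## 1 INTRODUCTION

Learning a covariance prior from noisy estimates requires replication. Anonymous (2027) prove that the law of an empirical covariance determines the prior exactly when it is computed from $N\ge d$ samples. To apply their method to EEG and market data, they cut each record into windows and treat the covariance as constant within a window. They report that calibration deteriorates when the covariance moves.

These requirements conflict. A window must be long enough to reach the threshold and short enough for the covariance to stay fixed. A model without windows gives each observation $x_t$ its own covariance $C_t$. It has $N=1$, as far below the threshold as possible, but its covariances are dependent. *When does that dependence determine the law of the covariances, and hence their posterior?*

The obstacle is that one sample reveals the variance $u^{\mathrm T}C_tu$ along one direction at a time. The data determine the joint law of $u^{\mathrm T}C_0u$ and $v^{\mathrm T}C_kv$ at every lag $k\ge1$, whereas the prior concerns lag zero. We recover lag zero as a limit of explicit signed combinations of the other lags. We then determine the constraints on autocorrelations under which recovery is possible at all.

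**Contributions.**

- For full-rank stationary chains under a closed convex constraint on their autocorrelations, the identification threshold is either $1$ or $d$. It equals $1$ when the constraint forces persistence or reversibility, and $d$ otherwise (Theorem 1).
- A full-rank chain in either class is unique among all chains of that class, whatever their rank (Theorem 3). Among full-rank models of that class, the noise law need not be known (Theorem 4).
- With eigenvalue bounds and a spectral gap, one trajectory gives consistent priors and finite-window posteriors. Under uniform persistence the rate for the prior is minimax optimal (Theorem 5).
- For $N<d$, take two smooth positive priors on a matrix interval that are statically indistinguishable and agree near its boundary. They are the stationary laws of two smooth full-rank chains with identical observations (Theorem 6).

**Related work.** We use one line of work and compare with three others.

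*Static covariance priors.* Anonymous (2027) establish the threshold $N\ge d$, using determinantal differential operators to produce invisible perturbations of a prior. Our counterexamples start from their device. Haff et al. (2011) obtain logarithmic minimax rates for nonsingular Wishart mixtures.

*Finitely many hidden states.* Gassiat et al. (2016) identify hidden Markov models with full-rank transitions and linearly independent emission laws. For ergodic chains, Alexandrovich et al. (2016) require only that the emission laws be distinct; theirs is the closest earlier theorem. Identification results for switching models also assume finitely many regimes (Hälvä & Hyvärinen, 2020; Balsells-Rodas et al., 2026). Theorem 4 extends the conclusion of Alexandrovich et al. to general state spaces under persistence or reversibility. Theorem 6 shows that the extension is false without an additional hypothesis.

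*Continuous hidden states.* Hu & Schennach (2008) and Hu & Shum (2012) assume that operators linking the hidden state to the observations are injective. The emission operator here is not injective when $N<d$. Gassiat et al. (2020) treat additive noise, and van Es et al. (2003) treat scalar volatility, where the channel is injective.

*Extrapolation in the lag.* Separating signal from noise by extrapolating an autocovariance to lag zero is the classical nugget argument (Matheron, 1963). Reversibility is known to remove aliasing for observed Markov processes (Hansen & Scheinkman, 1995). We extrapolate inside products of operators, in the style of observable operator models (Jaeger, 2000), and so recover the entire latent law.

## 2 PROBLEM SETUP AND IDENTIFIABILITY

### 2.1 Data, channel, and target

Let $(C_t)_{t\in\mathbb Z}$ be a stationary Markov chain on the positive-definite cone $\mathbb S^d_{++}$. Its marginal $\pi$ is the prior. Its transition operator

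$$Pf(C)=\mathbb E[f(C_1)\mid C_0=C]$$

is a contraction on complex $L^2(\pi)$.

**Observed:** at each time $t$, $N$ samples from $\mathcal N(0,C_t)$, all independent given the chain. We call the law of this sequence the *observation law*.

**Known:** the Gaussian channel, and a class containing the chain.

**Target:** the law of $(C_t)$. It gives the prior and, by Bayes' rule, the posterior of the covariance path.

We use three properties. The chain

- has *full rank* if $P$ is injective;
- is *reversible* if $P=P^*$;
- is *persistent* if $\mathrm{Cov}(f(C_0),f(C_1))\ge0$ for every real $f\in L^2(\pi)$.

The last two are constraints on the set of uncentered lag-one autocorrelations,

$$W(P)=\{\langle f,Pf\rangle:\|f\|=1\}\subset\mathbb C .$$

This is the numerical range of $P$. It is convex, symmetric about the real axis, and contains $1$. Reversibility says that $W(P)$ is real. Persistence says that it lies in $\{\operatorname{Re}z\ge0\}$.

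**Theorem 1 (The threshold is $1$ or $d$).** *Let $\Sigma\subset\mathbb C$ be closed, convex and symmetric about the real axis, with $1\in\Sigma$. Consider the stationary full-rank chains on $\mathbb S^d_{++}$ with $W(P)\subset\Sigma$. The least $N$ for which the observation law determines the chain within this class is*

$$N_{\min}=\begin{cases}1,&\text{if $0$ is not an interior point of }\Sigma,\\ d,&\text{if $0$ is an interior point of }\Sigma.\end{cases}$$

*In the first case, either every chain in the class is persistent or every chain is reversible.*

Thus the constraint $\operatorname{Re}z\ge0$ needs one sample per step, while $\operatorname{Re}z\ge-\delta$ needs $d$ samples for every $\delta>0$. Appendix D deduces the theorem from Theorems 3 and 6.

### 2.2 Examples

*Reversible dynamics in continuous time.* Sample a stationary reversible Markov process with a strongly continuous semigroup at any fixed interval $\Delta$. Then $P=e^{\Delta\mathcal G}$ with $\mathcal G$ self-adjoint, so $P$ is positive and injective. This includes the Wishart process $C_t=G_tG_t^{\mathrm T}$, where $G_t$ has at least $d$ columns of i.i.d. Ornstein–Uhlenbeck entries. The interval need not be small.

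*Arbitrary dynamics on a Poisson clock.* Sample any stationary, strongly continuous Markov process at the arrivals of an independent Poisson process of rate $\lambda$, without recording the times. Then $P=\lambda(\lambda-\mathcal G)^{-1}$ is injective, and $\operatorname{Re}\langle f,Pf\rangle\ge\|Pf\|^2$.

*Sticky regimes.* Suppose that from every state the chain stays put with probability at least $(1+\rho)/2$, where $\rho>0$, and otherwise moves arbitrarily. Then $\operatorname{Re}\langle f,Pf\rangle\ge\rho\|f\|^2$. A continuum of regimes is allowed.

**Notation.** For a finite signed measure or density $m$, $K_Nm$ is the corresponding mixture of the laws of $N$ Gaussian samples. We write $\langle f,g\rangle=\int\bar fg\,d\pi$ and $p=d(d+1)/2$. The distance $W_1$ is the Wasserstein distance for the Frobenius norm.

## 3 REPLICATES FROM LAGS

### 3.1 Recovering lag zero

If $M_j$ denotes multiplication by a bounded function $\varphi_j$, then

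$$\mathbb E\big[\varphi_0(C_0)\varphi_1(C_{k_1})\cdots\varphi_r(C_{k_1+\dots+k_r})\big]=\langle1,M_0P^{k_1}M_1\cdots P^{k_r}M_r1\rangle. \tag{1}$$

Observations at distinct times give access to such products with every $k_j\ge1$. A replicate corresponds to $k_j=0$. We therefore need to approximate the identity by polynomials in $P$ with no constant term, and the polynomials must not depend on the unknown $P$. Define

$$Q_L(z)=\sum_{k=1}^{6L}(-1)^{k+1}2^{-k}\binom{L+k-1}{k}z^k . \tag{2}$$

**Lemma 2 (Universal lag weights).** *Let $A$ be a contraction on a Hilbert space with $\operatorname{Re}\langle f,Af\rangle\ge\rho\|f\|^2$ for some $\rho\ge0$. Let $\Pi$ be the orthogonal projection onto $(\ker A)^\perp$. Then $\|Q_L(A)\|\le3$ and $Q_L(A)\to\Pi$ strongly. Moreover,*

$$\|I-Q_L(A)\|\le(1+\rho)^{-L/2}+2^{-L},$$

*and the absolute coefficients of $Q_L$ sum to at most $2^L$.*

From here on, $A=P$ for the persistent class and $A=P^2$ for the reversible class. In both cases the lemma applies and $\ker A=\ker P$.

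**Theorem 3 (One sample suffices).** *Let two stationary chains on $\mathbb S^d_{++}$ be both persistent or both reversible, and let at least one have full rank. If their observation laws for $N=1$ agree, then the chains have the same law.*

The theorem assumes no density, moment or mixing condition. Its proof also shows that, within either class, the observation law determines whether the chain has full rank.

When both models have full rank, the Gaussian channel is unnecessary. Here a *hidden Markov model* consists of a stationary chain $(Z_t)$ and conditionally independent observations $Y_t\sim G(Z_t,\cdot)$, on standard Borel spaces.

**Theorem 4 (Unknown noise).** *Take two hidden Markov models with arbitrary state spaces and emission kernels. Suppose both chains have full rank, and they are both persistent or both reversible. If $(Y_t)$ has the same law in the two models, then so does the process of emission laws $(G(Z_t,\cdot))_t$. If in each model distinct states have distinct emission laws, the models agree up to a relabeling of the states.*

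In particular, when conditional second moments exist, the law of the process $\mathrm{Cov}(Y_t\mid Z_t)$ is identified. The noise may be skewed, heavy-tailed or state-dependent, and the covariance may be just one function of a larger hidden state. Both theorems are proved in Appendix B.

### 3.2 Estimation from one trajectory

Suppose now that the chain lives in a known set $\mathcal K=\{\lambda_-I\preceq C\preceq\lambda_+I\}$, with $0<\lambda_-<\lambda_+$. Suppose also that it has a spectral gap: for some $\gamma>0$,

$$\|Pf\|\le(1-\gamma)\|f\|\quad\text{whenever}\quad\textstyle\int f\,d\pi=0. \tag{3}$$

Fix a window length $n$, and let $\pi_n$ be the law of $(C_1,\dots,C_n)$. We estimate the moments of $\pi_n$ by weighting empirical lagged products with (2). We then fit a probability measure to those moments, as in the denoised method of moments (Wu & Yang, 2020). Appendix C gives the definition, which uses neither $\gamma$ nor $\rho$.

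**Theorem 5 (Recovery of the prior and the posterior).** *Let the chain be stationary on $\mathcal K$, satisfy (3), have full rank, and belong to a known one of the two classes. There is an estimator $\widehat\pi_n$, computed from one sample at each of $T$ consecutive times, with the following properties.*

(i) Consistency. *$\mathbb E\,W_1(\widehat\pi_n,\pi_n)\to0$ as $T\to\infty$.*

(ii) Rate under uniform persistence. *If $\operatorname{Re}\langle f,Af\rangle\ge\rho\|f\|^2$ for all $f$ and some $\rho>0$, then $\mathbb E\,W_1(\widehat\pi_n,\pi_n)\le c_1/\log T$. The constant depends only on $d,n,\lambda_\pm,\rho,\gamma$.*

(iii) Posterior. *For each fixed record $x=(x_1,\dots,x_n)$, the posteriors of $(C_1,\dots,C_n)$ under $\widehat\pi_n$ and $\pi_n$ are within $c(x)\,W_1(\widehat\pi_n,\pi_n)$ in $W_1$.*

*Conversely, fix $\rho\in(0,1)$ and any $N\ge1$. Consider the chains on $\mathcal K$ that stay put with probability $\rho$ and otherwise redraw from $\pi$. Over these chains, every estimator of $\pi$ from $N$ samples per step has worst-case expected $W_1$ error at least $c_2/\log T$ for large $T$, where $c_2=c_2(\rho,N,\lambda_\pm)>0$.*

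The chains in the converse satisfy the hypotheses of (ii). Under uniform persistence, raising $N$ from $1$ to $d$ therefore changes only the constant in the minimax rate.

## 4 WHEN MEMORY DOES NOT HELP

With finitely many states, the Cayley–Hamilton theorem writes the identity as a polynomial without constant term in any invertible $P$. One might therefore expect full rank to suffice in general, at least for smooth kernels. It does not.

Let $\Omega=\{\lambda_-I\prec C\prec\lambda_+I\}$.

**Theorem 6 (Static ambiguities extend to full-rank chains).** *Let $N<d$ and $\delta\in(0,1)$. Let $\pi,\pi'$ be smooth positive probability densities on $\Omega$ that agree outside a compact subset and satisfy $K_N\pi=K_N\pi'$. There are stationary chains with priors $\pi,\pi'$ and transition densities*

$$\pi(y)\big(1+k(x,y)\big),\qquad\pi'(y)\big(1+k'(x,y)\big),$$

*such that:*

(i) *$k$ and $k'$ are smooth on $\Omega\times\Omega$, with $|k|,|k'|\le\delta$;*

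(ii) *both transition operators and their adjoints are injective;*

(iii) *the first chain is reversible and persistent;*

(iv) *the two observation laws with $N$ samples per step are equal.*

The construction uses the fact that $\det(\nabla)$ is a hyperbolic operator (Gårding, 1947). This lets us move any smooth, compactly supported signed density into an arbitrarily thin slab without changing what is observed. Disjoint slabs then provide room to satisfy infinitely many matching conditions, one after another.

The chains of Theorem 6 are weakly dependent. Strongly dependent models also need a restriction on the competing chain.

**Proposition 7 (Diffusions have Markov competitors).** *Let $(C_t)$ be a stationary Markov process on an open subset of $\mathbb S^d_{++}$, observed at integer times. Suppose its transition law over time $1/2$ has a jointly continuous positive density. If $N<d$, some stationary Markov chain with a different prior has the same observation law.*

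This covers the Wishart process of Section 2.2. The competitor built in Appendix E has a singular prior, and we do not claim that it has full rank.

## 5 DISCUSSION AND LIMITATIONS

Memory can replace replication, and Theorem 1 says which convex autocorrelation constraints allow it. For self-consistent learning, this means that a model of covariance paths can in principle be matched to the raw series, with no windows. The model must, however, be constrained. An unrestricted Markov model can reproduce the observation law exactly and still return the wrong posterior.

Four limitations remain.

- An irreversible diffusion on a regular time grid need not belong to either class. We do not settle identifiability within the class of such diffusions.
- The observations must be conditionally independent. This excludes leverage effects and serially correlated noise.
- The rate is logarithmic, its constant depends on $d$, and we prove no rate when $\rho=0$.
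- The guarantees concern identification and a moment estimator. They do not establish convergence of EM or of a neural sampler.

## A THE LAG WEIGHTS: PROOF OF LEMMA 2

The convergence argument is the linear case of the proximal point method (Rockafellar, 1976). Put $J=(I+A/2)^{-1}$. Writing $f=g+Ag/2$ with $g=Jf$ and expanding the square gives

$$\|f\|^2\ge(1+\rho)\|Jf\|^2+\|(I-J)f\|^2 .$$

Hence $\|J\|\le(1+\rho)^{-1/2}$. Applying the inequality to $J^Lf$ and summing gives $\sum_L\|J^L(I-J)f\|^2\le\|f\|^2$. So $J^L\to0$ strongly on the closure of $\operatorname{ran}(I-J)=\operatorname{ran}A$. On $\ker A$ we have $J=I$.

If $Af=0$, then $\langle f,(A+A^*)f\rangle=0$. Since $A+A^*\succeq0$, this forces $A^*f=0$. By symmetry $\ker A=\ker A^*$, so $\overline{\operatorname{ran}A}=(\ker A)^\perp$. Therefore $I-J^L\to\Pi$ strongly.

The binomial series gives $I-J^L=\sum_{k\ge1}c_kA^k$, with the coefficients of (2). They satisfy $\sum_k|c_k|\le2^L$ and $\sum_k|c_k|(3/2)^k\le4^L$. Thus

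$$\sum_{k>6L}|c_k|\le\big(4(2/3)^6\big)^L\le2^{-L}.$$

It follows that $\|Q_L(A)-(I-J^L)\|\le2^{-L}$, which gives all the claims. □

## B PROOFS OF IDENTIFIABILITY

### B.1 Proof of Theorem 3

For directions $u_t$ and real numbers $\theta_t$, indexed by finitely many distinct times,

$$\mathbb E\exp\Big(i\sum_t\theta_tu_t^{\mathrm T}x_t\Big)=\mathbb E\exp\Big(-\tfrac12\sum_t\theta_t^2\,u_t^{\mathrm T}C_tu_t\Big).$$

By uniqueness of Laplace transforms, the observation law determines the joint law of the variables $u_t^{\mathrm T}C_tu_t$.

Call multiplication by $\exp(is\,u^{\mathrm T}Cu)$, with $s$ real, an *elementary* operator. It is unitary, and its adjoint is elementary. The two models assign equal values to every product (1) with elementary $M_j$ and all $k_j\ge1$.

By linearity, the values remain equal when any of the powers of $P$ are replaced by $Q_L(A)$. Products of uniformly bounded, strongly convergent operators converge strongly. By Lemma 2, the values therefore remain equal when any of the powers are replaced by each model's own projection. Denote these projections by $\Pi$ and $\Pi'$, where the first model has full rank, so that $\Pi=I$.

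We claim that $\Pi'=I$ too. Diagonalize a symmetric matrix as $B=\sum_{j=1}^ds_ju_ju_j^{\mathrm T}$. Then

$$\psi_B(C):=e^{i\operatorname{tr}(BC)}=M_d\cdots M_11$$

with elementary $M_j$. In the second model, set $v=\Pi'M_d\Pi'\cdots\Pi'M_11$. Its squared norm is

$$\|v\|^2=\langle1,M_1^*\Pi'\cdots\Pi'M_d^*\,\Pi'\,M_d\Pi'\cdots\Pi'M_11\rangle .$$

This is one of the products on which the models agree, and in the first model it equals $1$.

An orthogonal projection strictly shortens every vector that it does not fix. Each $\Pi'$ in the definition of $v$ therefore fixes its argument. In particular $\Pi'\psi_B=\psi_B$. The functions $\psi_B$ span a dense subspace of $L^2(\pi')$, so $\Pi'=I$.

The products (1) with elementary factors now agree even when some $k_j$ are zero. They include every value of $\mathbb E\exp(i\sum_t\operatorname{tr}(B_tC_t))$, so all finite-dimensional laws of the two chains agree. □

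### B.2 Proof of Theorem 4

For a bounded measurable function $h$ of the observation, let $M_h$ be multiplication by $Gh(z)=\int h(y)\,G(z,dy)$. By conditional independence, products (1) formed from these operators, with all $k_j\ge1$, are moments of the observed process.

Both models have $\Pi=I$, so the limiting argument of Appendix B.1 extends their equality to $k_j\ge0$. Thus all mixed moments of the bounded variables $Gh(Z_t)$ agree, and so do their joint laws. These variables generate the $\sigma$-field of the measure-valued process, which proves the first claim.

If $z\mapsto G(z,\cdot)$ is injective, it is a Borel isomorphism onto its image. Labeling each state by its emission law then identifies the two models almost surely. □

## C ESTIMATION: PROOF OF THEOREM 5

In this appendix, $c$ and $c'$ are positive constants independent of $T$ that may change from line to line. It is enough to treat large $T$.

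### C.1 The estimator

Use the $p$ unit directions $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$. For these directions $u$ and $1\le t\le n$, the $q=np$ variables $u^{\mathrm T}C_tu/\lambda_+$ are linear coordinates on $\mathcal K^n$. They take values in $[0,1]$. List them in time order as $y_1,\dots,y_q$, with directions $u_1,\dots,u_q$.

Each moment of $\pi_n$ has the form

$$\mu_\alpha=\int y^\alpha d\pi_n=\langle1,M_1B_1M_2\cdots B_{q-1}M_q1\rangle .$$

Here $M_l$ multiplies by $(u_l^{\mathrm T}Cu_l/\lambda_+)^{\alpha_l}$, and each $B_l$ is $I$ or $P$.

Set $L=\lfloor\log_2T/(8q)\rfloor$. Let $\mu_\alpha^L$ be the same expression with each $B_l=I$ replaced by $Q_L(A)$. Expanding the polynomials writes $\mu_\alpha^L$ as a linear combination of moments at *distinct* times $0=s_1<\dots<s_q\le12Lq$. The absolute coefficients sum to at most $2^{Lq}$. Each such moment is the expectation of

$$U_t=\prod_{l=1}^q\frac{(u_l^{\mathrm T}x_{t+s_l})^{2\alpha_l}}{\lambda_+^{\alpha_l}\,(2\alpha_l-1)!!}.$$

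Replace it by the average of $U_t$ over $1\le t\le T/2$, and call the resulting combination $\widehat\mu_\alpha$. Finally, choose $\widehat\pi_n$ to minimize

$$\sum_{\alpha\in\{0,\dots,L\}^q}2^{-|\alpha|}\Big|\widehat\mu_\alpha-\int y^\alpha d\nu\Big|$$

to within $1/T$, over a countable weakly dense family of laws $\nu$ on $\mathcal K^n$.

### C.2 Upper bounds

*Variance.* Since $(4k-1)!!\le4^k((2k-1)!!)^2$, conditional independence gives $\mathbb EU_t^2\le4^{|\alpha|}\le4^{Lq}$. For $j>s_q$, the Markov property and (3) give

$$|\mathrm{Cov}(U_t,U_{t+j})|\le(1-\gamma)^{j-s_q}\,\mathbb EU_t^2 .$$

Using $4^{Lq}\le T^{1/4}$, we obtain

$$\mathbb E|\widehat\mu_\alpha-\mu_\alpha^L|\le c\,4^{Lq}\sqrt{(Lq+1/\gamma)/T}\le cT^{-1/5}.$$

*Bias.* Put $\Delta=\sum_{\alpha\in\{0,\dots,L\}^q}2^{-|\alpha|}\,|\int y^\alpha d(\widehat\pi_n-\pi_n)|$. The definition of $\widehat\pi_n$ gives

$$\mathbb E\Delta\le cT^{-1/5}+2\sum_\alpha2^{-|\alpha|}|\mu_\alpha^L-\mu_\alpha| .$$

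By Lemma 2 and full rank, each bias tends to zero and is bounded by $3^q+1$. Dominated convergence gives $\mathbb E\Delta\to0$. Under the hypothesis of (ii), every bias is at most $q3^q\|I-Q_L(A)\|$, so $\mathbb E\Delta\le cT^{-c'}$.

*From moments to $W_1$.* By Jackson's theorem, a $1$-Lipschitz function on $[0,1]^q$ that vanishes at $0$ is within $c/m$ of a polynomial of degree at most $m$ in each variable. That polynomial is bounded on the cube, so its absolute coefficients sum to at most $c^m$. Hence

$$W_1(\widehat\pi_n,\pi_n)\le c/m+c^m\Delta,\qquad1\le m\le L .$$

Letting $T\to\infty$ and then $m\to\infty$ proves (i). Taking $m$ to be a small multiple of $\log T$ proves (ii).

For (iii), the likelihood $\ell$ of the fixed record is Lipschitz and bounded away from zero on $\mathcal K^n$. Let $f$ be $1$-Lipschitz and vanish at some point of $\mathcal K^n$. The posterior mean of $f$ is $\int f\ell\,d\nu/\int\ell\,d\nu$. Its numerator and denominator are both $W_1$-Lipschitz in $\nu$, uniformly in $f$, which proves (iii).

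### C.3 The lower bound

Put $\bar\lambda=(\lambda_-+\lambda_+)/2$ and $r=\min\{1/2,(\lambda_+-\lambda_-)/(2\bar\lambda)\}$. Take

$$C=\bar\lambda\operatorname{diag}(1+v,1,\dots,1),\qquad v=r\operatorname{Re}\zeta .$$

Under the first prior, $\zeta$ is uniform on the roots of $\zeta^{m+1}=1$. Under the second, it is uniform on the roots of $\zeta^{m+1}=-1$. The first $m$ moments of $v$ agree. For large $m$, a fixed fraction of the atoms of one prior lie at distance at least $c/m$ from all atoms of the other. The priors are therefore at least $c/m$ apart in $W_1$.

Let $g_v$ be the density of $k$ samples from $\mathcal N(0,1+v)$. Then

$$\int \frac{g_vg_w}{g_0}=(1-vw)^{-k/2}=\sum_{j\ge0}b_j(vw)^j,\qquad b_j\ge0 .$$

The two mixtures $g,g'$ of these densities consequently satisfy

$$\int\frac{(g-g')^2}{g_0}\le4\sum_{j>m}b_j4^{-j}\le4\cdot2^{-m}\,2^{k/2}.$$

By Cauchy–Schwarz, their total variation distance is at most $2^{k/4-m/2}$.

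Reveal the redraw times, whose law is the same in both models. Given these times, the record splits into at most $T$ independent blocks. All blocks have length at most $h$, except with probability at most $T\rho^h$. The total variation distance between the two records is thus at most

$$T\rho^h+T\,2^{Nh/4-m/2}.$$

Choose $h$ and then $m$ as large enough multiples of $\log T$ to make this at most $1/2$. Le Cam's two-point inequality gives the bound $c_2/\log T$. □

## D SMOOTH COUNTEREXAMPLES AND THE THRESHOLD

Fix $N<d$, and write $m\equiv m'$ when $K_Nm=K_Nm'$. This relation is linear and preserves total mass.

Let $D=\det(\nabla)$, with the matrix gradient normalized by $\nabla e^{-\operatorname{tr}(BC)}=-Be^{-\operatorname{tr}(BC)}$. For compactly supported $\vartheta$, integration by parts gives

$$\int e^{-\operatorname{tr}(BC)}D\vartheta\,dC=\det B\int e^{-\operatorname{tr}(BC)}\vartheta\,dC. \tag{4}$$

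The characteristic function of $N$ samples involves only matrices $B$ of rank at most $N$. Hence $D\vartheta\equiv0$ for $\vartheta\in C_c^\infty(\Omega)$. This is the mechanism of Anonymous (2027).

### D.1 Moving a density into a slab

Define a smooth map from $\Omega$ onto $\mathbb R$ by

$$\tau(C)=\log\det(C-\lambda_-I)-\log\det(\lambda_+I-C).$$

A *slab* is a set $\{\alpha<\tau<\beta\}$ with $\alpha<\beta$. The next lemma adapts the time-slice argument for wave equations (Dimock, 1980).

**Lemma 8.** *For every $m\in C_c^\infty(\Omega)$ and every slab $E$, there is $\widetilde m\in C_c^\infty(E)$ with $\widetilde m\equiv m$.*

*Proof.* Push Lebesgue measure on $\mathbb R^{d\times2}$ forward by $G\mapsto GG^{\mathrm T}$. After normalization, the result $R_+$ is a tempered measure on the positive-semidefinite cone with Laplace transform $1/\det B$. Hence $DR_+=\delta_0$. Reflecting $R_+$ and multiplying by $(-1)^d$ gives a fundamental solution $R_-$ on the opposite cone. The smooth functions $\vartheta_\pm=R_\pm*m$ satisfy $D\vartheta_\pm=m$.

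Write $E=\{\alpha<\tau<\beta\}$ and choose $\alpha<\alpha'<\beta'<\beta$. Let $\eta$ be smooth, equal to $1$ on $(-\infty,\alpha']$ and to $0$ on $[\beta',\infty)$. On $\Omega$, put

$$\vartheta=\eta(\tau)\,\vartheta_++(1-\eta(\tau))\,\vartheta_- .$$

We check that $\vartheta$ has compact support in $\Omega$. There is $\varepsilon>0$ with $C\succeq(\lambda_-+\varepsilon)I$ on the support of $m$, and hence on the support of $\vartheta_+$. Where $\eta(\tau)\vartheta_+\ne0$, we also have $\tau\le\beta'$, so $\det(\lambda_+I-C)\ge e^{-\beta'}\varepsilon^d$. This bounds the eigenvalues of $C$ away from $\lambda_+$ as well. The second term is treated symmetrically.

Set $\widetilde m=m-D\vartheta$. It vanishes outside $\{\alpha'\le\tau\le\beta'\}$, and $\widetilde m\equiv m$ by (4). □

**Lemma 9.** *Let $h_0=1$, let $h_1,\dots,h_n$ be smooth on $\Omega$, and let $E_1,\dots,E_{n+1}$ be slabs. Suppose that for $1\le j\le n$, $h_j=1$ on $E_j$ and $h_j=0$ on $E_i$ for all $i>j$. Then for any $m_0,\dots,m_n\in C_c^\infty(\Omega)$, there is $F\in C_c^\infty(\bigcup_iE_i)$ with $h_jF\equiv m_j$ for $0\le j\le n$.*

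*Proof.* For $j=1,\dots,n$ in turn, Lemma 8 gives $F_j\in C_c^\infty(E_j)$ with

$$F_j\equiv m_j-h_j\sum_{i<j}F_i .$$

It then gives $F_{n+1}\in C_c^\infty(E_{n+1})$ with $F_{n+1}\equiv m_0-\sum_{i\le n}F_i$. Take $F=\sum_iF_i$. □

We call $E_{n+1}$ the *spare* slab.

### D.2 Three matched systems of functions

We construct bounded smooth real functions $a_j,f_j,g_j$, with $a_0=f_0=g_0=1$, such that

$$g_jf_l\,\pi'\equiv a_ja_l\,\pi\qquad\text{for all }j,l\ge0. \tag{5}$$

Each of the three systems will have dense span in $L^2$; the norms of $L^2(\pi)$ and $L^2(\pi')$ are equivalent. The case $j=l=0$ of (5) is the hypothesis of Theorem 6.

Fix a countable subset of $C_c^\infty(\Omega)$ that is dense in real $L^2(\pi)$. Assign to each step $n\ge1$ one of the three systems and a target $w$ from this subset, so that every such pair occurs infinitely often.

At step $n$, choose $t_n\ge t_{n-1}+7$, where $t_0=0$, so large that $w$ is supported in $\{\tau<t_n-2\}$. Let $\chi_n$ be a smooth function of $\tau$ with values in $[0,1]$. Take it equal to $1$ for $t_n\le\tau\le t_n+2$ and to $0$ outside $t_n-1<\tau<t_n+3$. Put $E_n=\{t_n<\tau<t_n+1\}$.

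We maintain the following conditions for each $h\in\{a,f,g\}$:

$$h_n-\chi_n\in C_c^\infty(\Omega),\qquad h_n=1\text{ on }E_n,\qquad h_n=0\text{ on }\{\tau\ge t_n+4\}. \tag{6}$$

Since $\pi=\pi'$ outside a compact set, the first condition makes every right-hand side below compactly supported.

*The target is assigned to $a$.* Set $a_n=w+\chi_n$. Apply Lemma 9 to $g_0,\dots,g_{n-1}$, with slabs $E_1,\dots,E_{n-1}$ and spare slab $\{t_n-2<\tau<t_n-1\}$, to solve

$$g_jF\equiv a_ja_n\pi-g_j\chi_n\pi',\qquad0\le j<n .$$

Set $f_n=\chi_n+F/\pi'$. This gives (5) for $j<n$ and $l=n$. Also $f_n=\chi_n$ on $\{\tau\ge t_n-1\}$.

Next apply Lemma 9 to $f_0,\dots,f_n$. Use the slabs $E_1,\dots,E_{n-1}$ and $\{t_n+1<\tau<t_n+2\}$, with spare slab $\{t_n+3<\tau<t_n+4\}$, to solve

$$f_lF'\equiv a_la_n\pi-f_l\chi_n\pi',\qquad0\le l\le n. \tag{7}$$

Set $g_n=\chi_n+F'/\pi'$. This gives (5) for $j=n$ and $l\le n$. Neither correction meets $E_n$ or $\{\tau\ge t_n+4\}$, so (6) holds.

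*The target is assigned to $f$.* Set $f_n=w+\chi_n$. Apply Lemma 9 to $a_0,\dots,a_{n-1}$, with the same slabs as in the first application above, to solve

$$a_jF\equiv g_jf_n\pi'-a_j\chi_n\pi,\qquad0\le j<n .$$

Set $a_n=\chi_n+F/\pi$, and obtain $g_n$ from (7).

*The target is assigned to $g$.* Exchange $f$ and $g$ in the preceding case. The family of relations (5) is unchanged by this exchange.

Since $t_n\to\infty$, we have $\chi_n\to0$ in $L^2$. Each system therefore has every target in its closure, so it has dense span.

By (6), the $a_j$ are linearly independent. Apply Gram–Schmidt to them in $L^2(\pi)$, and apply the same triangular change of basis to the $f_j$ and the $g_j$. This preserves (5), the three spans, boundedness and smoothness. Now $(a_j)_{j\ge0}$ is an orthonormal basis. Taking total masses in (5) gives

$$\int g_jf_l\,\pi'=\delta_{jl}. \tag{8}$$

### D.3 Proof of Theorem 6

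Put $\varepsilon_0=1$ and

$$k(x,y)=\sum_{j\ge1}\varepsilon_ja_j(x)a_j(y),\qquad k'(x,y)=\sum_{j\ge1}\varepsilon_jf_j(x)g_j(y).$$

Choose the $\varepsilon_j>0$ so small that the sup norms of the terms in each series sum to at most $\delta$, and all derivatives converge on compact sets. This gives (i).

By orthonormality and (8), every function with index $j\ge1$ has mean zero. Both kernels are therefore transition densities, with stationary laws $\pi$ and $\pi'$.

The first operator is diagonal in the basis $(a_j)$, with positive eigenvalues $\varepsilon_j$. So it is injective, reversible and persistent. The second is

$$P'h=\sum_{j\ge0}\varepsilon_jf_j\int g_jh\,\pi' .$$

If $P'h=0$, integrating against $g_l\pi'$ and using (8) gives $\int g_lh\,\pi'=0$ for all $l$. Density gives $h=0$. Exchanging $f$ and $g$ treats the adjoint. This proves (ii) and (iii).

Expand the path density of the second chain over times $0,\dots,n$. Its observation law is

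$$\sum_{j_1,\dots,j_n\ge0}\varepsilon_{j_1}\cdots\varepsilon_{j_n}\bigotimes_{t=0}^nK_N\big(g_{j_t}f_{j_{t+1}}\pi'\big),\qquad j_0=j_{n+1}=0 .$$

The series converges absolutely in total variation. The first chain has the same expansion with $a_{j_t}a_{j_{t+1}}\pi$ in each factor. By (5), the two series agree term by term, which proves (iv). □

### D.4 Proof of Theorem 1

Suppose $0$ is not interior to $\Sigma$. By convexity, there is $\theta$ with $\operatorname{Re}(e^{i\theta}z)\ge0$ on $\Sigma$. By symmetry, the same holds for $-\theta$. Since $1\in\Sigma$, we have $\cos\theta\ge0$.

If $\cos\theta>0$, adding the two inequalities gives $\operatorname{Re}z\ge0$, so every chain in the class is persistent. If $\cos\theta=0$, then $\Sigma$ is real, so every chain is reversible. In either case Theorem 3 gives $N_{\min}=1$.

Suppose instead that $\Sigma$ contains the closed disc of radius $\delta\in(0,1)$ about $0$, and let $N<d$. Take any smooth positive density $\pi$ on $\Omega$. Put $\pi'=\pi+D\vartheta$, where $\vartheta\in C_c^\infty(\Omega)$ is nonnegative, nonzero, and small enough that $\pi'>0$. By (4), $\pi'\ne\pi$ and $\pi'\equiv\pi$.

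Each chain supplied by Theorem 6 fixes the constants and has norm at most $\delta$ on their invariant orthogonal complement. Its numerical range lies in the convex hull of $1$ and the disc, hence in $\Sigma$. So $N$ samples do not identify the class.

For $N\ge d$, the joint characteristic function of the samples gives $\mathbb E\exp(-\sum_t\operatorname{tr}(B_tC_t))$ for all $B_t\succeq0$. This Laplace transform determines the law of the chain. Hence $N_{\min}=d$. □

## E COMPETITORS FOR DIFFUSIONS: PROOF OF PROPOSITION 7

The competitor will store an intermediate state of the process in the trace of its covariance. In this appendix, two finite measures are *equivalent* if their Laplace transforms agree at every singular $B\succeq0$. Equivalence is preserved by translation. For measures on $\mathbb S^d_{++}$, it implies equality under $K_N$ for $N<d$.

**Step 1: rational traces.** We show that the uniform law on a coordinate cube $Q$ of symmetric matrices is equivalent to a probability $\nu_Q$ carried by $Q\cap\{\operatorname{tr}C\in\mathbb Q\}$.

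Let $f\ge0$ be Riemann integrable on $Q$, with positive integral. A lower Riemann sum provides a smooth $\psi\ge0$, supported inside $Q$, with $\int\psi\ge\frac12\int f$ and with $f-\psi$ bounded below by a positive constant on the support of $\psi$.

For a positive integer $\omega$, let $S=\omega^{-1}\sum_{k\in\mathbb Z}\delta_{k/\omega}$. Take successive mean-zero periodic antiderivatives of $S-1$. This gives $G$ with $G^{(d)}=S-1$ and $|G^{(j)}|\le1/\omega$ for $j<d$. Since $\nabla\operatorname{tr}C=I$,

$$D\big(\psi\,G(\operatorname{tr}C)\big)=\psi\,S(\operatorname{tr}C)-\psi+e .$$

Here $e$ is piecewise continuous, vanishes outside the support of $\psi$, and is uniformly $O(1/\omega)$.

By (4), $f$ is equivalent to $\psi\,S(\operatorname{tr}C)+(f-\psi+e)$. The first term is a positive measure on rational traces. For large $\omega$, the second term is nonnegative and Riemann integrable, with mass at most $\frac34\int f$. Start from the uniform density, repeat this step on each remainder, and sum the first terms. The result is $\nu_Q$.

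**Step 2: a code.** Let $(b_i(h))_{i\ge1}$ be an injective Borel encoding of the state $h$ by bits. Let the sequence $i(k)$ take each positive integer value infinitely often, and put

$$\kappa(h)=\sum_{k\ge1}b_{i(k)}(h)\,10^{-k!}.$$

The image of $\kappa$ is Lebesgue null. For $h\ne h'$, the series for $\kappa(h)-\kappa(h')$ has infinitely many nonzero terms, so its sum is irrational by Liouville's argument. The Borel map $(h,s)\mapsto\kappa(h)+s$, $s\in\mathbb Q$, is therefore injective. It has a Borel inverse on its image.

**Step 3: the chain.** Put $H_t=C_{t+1/2}$. Given the chain $(H_t)$, the integer-time states $C_t$ are independent, with continuous densities $f(\cdot\mid H_{t-1},H_t)$.

Approximate $f(\cdot\mid h,h')$ from below by its infima on dyadic cubes translated by $\kappa(h')I/d$, using only cubes whose closures lie in the state space. The approximations increase to $f$. Their successive differences express $f$ as a countable mixture of uniform laws on these cubes, with weights that are Borel in $(h,h')$.

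Replace each uniform law by the corresponding translate of $\nu_Q$. This gives an equivalent probability kernel $\nu(\cdot\mid h,h')$ carried by $\{\operatorname{tr}C\in\kappa(h')+\mathbb Q\}$.

Given $(H_t)$, draw $C'_t\sim\nu(\cdot\mid H_{t-1},H_t)$ independently. Conditionally on $(H_t)$, the observations generated by $(C'_t)$ and by $(C_t)$ have the same law. The observation laws therefore agree.

By Step 2, $H_t$ is a function of $C'_t$. The conditional law of $C'_{t+1}$ given $(C'_s)_{s\le t}$ depends only on $H_t$, so $(C'_t)$ is a stationary Markov chain. Its trace lies in a Lebesgue null set, whereas $C_t$ has a density. The two priors differ. □
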